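# One Query per Slot: Additively Near-Optimal Freshness for Many Independent Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks $C$ independent, stationary, finite-state irreducible continuous-time Markov chains (CTMCs) with known generators. Its link carries one query per slot, and each query returns the exact current state of one source. We study the weighted mean binary freshness (MBF) over all adaptive schedules and all estimators. First, we show that state-dependent waiting times, a fixed priority order and maximum a-posteriori (MAP) estimation come within $O(\sqrt w)$ of the best policy that obeys only the corresponding average query budget, where $w$ is the largest weight. The constant is independent of the number of states, the transition rates and the mixing times. For equal weights the gap is $O(C^{-1/2})$, and this order is attained under the fresh-when-close metric. Second, for arbitrary weights, we construct a policy within an additive $\varepsilon$ of the optimal policy for the link. For each fixed $\varepsilon$, it is obtained from linear programs whose number and size are polynomial in $C$ and the number of states. Neither result requires reversibility or indexability.

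## 1 Introduction

A monitor that follows many servers, sensors or channels must repeatedly decide which one to ask next. Binary freshness scores these decisions by how often the estimates are right. For sources $X_i$, estimates $\hat X_i$ and positive weights $w_i$ that sum to one, the weighted MBF is

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{i=1}^C w_i\,c_i\big(X_i(t),\hat X_i(t)\big)\,dt. \tag{1}$$

The choice $c_i(x,y)=\mathbf 1\{x=y\}$ is the fresh-when-equal (FWE) metric. We allow any $c_i$ with values in $[0,1]$, which includes the fresh-when-close (FWC) metric [2].

Liyanaarachchi, Ulukus and Akar [1] improve MBF in two ways. They let the estimate follow the MAP estimate between queries, and they let the query rate depend on the last observed state. They optimize state-dependent rates for a single source. With several sources, each receives a fixed Poisson rate, subject to a budget on the sum.

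This leaves open how well state dependence can be exploited when the sources share a link. An average budget does not describe such a link. Many sources can remain in demanding states together, so a state-dependent policy can exceed the link rate for arbitrarily long periods. Moreover, a missed query hides the observation that was supposed to determine the next query time.

Going beyond the martingale estimator is what makes this problem tractable. With MAP estimation, a late query is as useful as a punctual one from the moment it is made. It can even replace a whole sequence of missed adaptive queries. A delay therefore costs at most its duration times the weight of the source, however slowly that source mixes.

Our contributions are as follows.

- We give a priority policy whose MBF is within $O(\sqrt{\max_i w_i})$ of the optimum under an average budget, with an absolute constant (Theorem 1).
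- We show that the resulting order $C^{-1/2}$ for equal weights cannot be improved under FWC (Theorem 2).
- When some weights are large, we replace the average budget by nested conditional budgets, one for each time scale. This gives an additive approximation scheme for the optimal adaptive schedule, with arbitrary weights and state spaces (Theorem 3).

Section 2 reviews related work. Sections 3 and 4 give the preliminaries and the model. Section 5 treats the priority policy, and Section 6 the approximation scheme. Proofs are in the appendices.

## 2 Related Work

Query-based sampling of heterogeneous CTMCs was studied in [2] with martingale estimators, and in [1] with structured estimators. Both allocate state-independent Poisson rates across sources. The work in [3] studies waiting-based querying under random delays, and [4] uses MAP estimation for the age of incorrect information.

Our problem is a restless bandit, and the average budget corresponds to Whittle's relaxation [5]. General restless bandits are PSPACE-hard [6]. Guha, Munagala and Shi [7] give a $(2+\varepsilon)$-approximation for bursty two-state chains observed when played, and also treat a probing variant. The closest monitoring model is that of Chen and Liew [8], who schedule finite-state Markov sources under an entropy cost. Their index policy is asymptotically optimal when the number of channels grows in proportion to the number of sources. Zhang, Hong and Wang [9] prove an $O(C^{-1/2})$ gap for fully heterogeneous weakly coupled decision processes, with a per-slot budget proportional to $C$ and under a mixing assumption. Theorem 1 has one query per slot and no dependence on mixing. Theorem 3 does not need $C$ to be large.

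Several of our ingredients have precedents. Letting a real process follow a simulated one is the follow-the-virtual-advice idea of Hong, Xie, Chen and Wang [10]. A fixed priority order is used in [9]. Brown and Zhang [11] impose resource constraints conditionally on a shared signal. Approximation schemes that separate a few important items from many minor ones are known for data broadcast [12] and recharging bandits [13], where the reward depends only on elapsed time and not on observed states. Discarding light bands of weights is the shifting technique [14].

## 3 Preliminaries

Let $X$ be a finite irreducible CTMC with generator $Q$ and stationary distribution $\pi$. All entries of $P(t)=e^{Qt}$ are positive for $t>0$. For a freshness function $c$, define

$$g(x,t)=\max_y\sum_z P_{xz}(t)\,c(z,y),\qquad \Gamma(x,t)=\int_0^t g(x,s)\,ds. \tag{2}$$

We call the maximizing $y$ the MAP estimate at age $t$ after observing $x$. Under FWE it is the usual MAP estimate. Thus $\Gamma(x,t)\in[0,t]$ is the expected fresh time earned from one sample in $t$ time units. By the semigroup property and the convexity of the maximum,

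$$g(x,a+t)\le\sum_z P_{xz}(a)\,g(z,t). \tag{3}$$

Throughout, $\kappa$ denotes an absolute constant that may change from line to line.

## 4 System Model

The sources $X_1,\dots,X_C$ are independent stationary irreducible CTMCs, each with at most $S\ge2$ states. We attach a subscript $i$ to the quantities of Section 3. A query instantly returns the current state of one source. A policy chooses its queries and estimates from earlier answers and independent randomness.

We choose the time unit so that the budget is one query per unit time. Since the generators are arbitrary, this covers every budget, including one that grows with $C$. We consider two classes of policies.

- An *average-budget policy* queries at arbitrary times. Its number $N(T)$ of queries up to time $T$ satisfies $\limsup_T\mathbb E N(T)/T\le1$.
- A *link policy* makes at most one query at each integer time $n\ge0$, and none at other times. Slot $n$ is the interval $[n,n+1)$.

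Let $F_{\rm avg}$ and $F_{\rm link}$ be the suprema of (1) over these classes, so that $F_{\rm link}\le F_{\rm avg}$. The guarantees for our policies also hold with $\liminf$ in (1).

**Lemma 1.** *Suppose that a query to source $i$ at time $n$ returned all of $X_i(0),\dots,X_i(n)$. Every link policy in this stronger model can be converted to an ordinary link policy with MAP estimators, without reducing its expected freshness at any time.*

**Lemma 2.** *Fix a policy and a source $i$. Let $\mathcal F_s$ be generated by the policy's randomness, the entire paths of the other sources, and $X_i$ on $[0,s]$. For $t>s$, the event that $i$ is not queried in $(s,t]$ belongs to $\mathcal F_s$. On this event,*

$$\mathbb E\big[c_i(X_i(t),\hat X_i(t))\mid\mathcal F_s\big]\le g_i(X_i(s),t-s).$$

Both lemmas are proved in Appendix A. By Lemma 1, we may design our policies in the stronger model.

Each of our policies follows a *reference schedule*. This issues *requests* at integer times, as if every request were answered at once. A source is *pending* if it has not been queried at or after its latest request. If a source is not pending, the monitor knows all its reference samples and can reproduce its reference estimate. Each slot during which source $i$ remains pending therefore loses at most $w_i$.

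## 5 Freshness Under a Priority Policy

Put $w=\max_iw_i$, $\delta=\sqrt w$ and $H=4C^2$. For $1\le\tau\le H$, the variable $y_i(x,\tau)\ge0$ is the rate of requests to source $i$ that observe $x$ and are followed by a wait of $\tau$ slots. Let $\mathcal Y$ be the polytope defined, for all $i$ and $z$, by

$$\sum_\tau y_i(z,\tau)=\sum_{x,\tau}y_i(x,\tau)P_{i,xz}(\tau),\qquad \sum_{x,\tau}\tau\,y_i(x,\tau)=1. \tag{4}$$

The freshness and the total request rate of $y$ are

$$V(y)=\sum_{i,x,\tau}w_i\,y_i(x,\tau)\Gamma_i(x,\tau),\qquad \omega(y)=\sum_{i,x,\tau}y_i(x,\tau).$$

Let $y^*$ solve the concave program

$$\max_{y\in\mathcal Y,\ \omega(y)<1}\ V(y)+\delta\ln\big(1-\omega(y)\big). \tag{5}$$

The program is feasible, since always waiting $H$ slots has rate $C/H$. Write

$$\omega_i=\sum_{x,\tau}y_i^*(x,\tau),\qquad \eta=1-\omega(y^*),\qquad \lambda=\delta/\eta,\qquad G=\lfloor\lambda/w\rfloor.$$

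Here $\eta$ is the spare capacity, and $\lambda$ acts as the price of a query.

**Algorithm 1 (priority policy).**

1. Solve (5), and number the sources so that $w_i/\omega_i$ is nonincreasing.
2. After a request to source $i$ observes $x$, its reference schedule waits $\tau$ slots with probability proportional to $y_i^*(x,\tau)$. Start these schedules independently in steady state, and declare all sources pending at time $0$.
3. In each slot, query the pending source with the smallest index, if there is one.

In steady state, the last request observed $x$ exactly $a$ slots ago and chose a wait $\tau>a$ with probability $y_i^*(x,\tau)$. By (4), the resulting law of the current state is invariant, and hence equals $\pi_i$. We can therefore draw the initial $(x,\tau,a)$ conditionally on $X_i(0)$. The monitor always knows which sources are pending, because the first unanswered request is determined by samples it already has.

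**Lemma 3.** *The point $y^*$ maximizes $V-\lambda\omega$ over $\mathcal Y$. Moreover, $1\le G\le H$ and $F_{\rm avg}\le V(y^*)+\delta+3w$.*

The next lemma takes the place of a mixing assumption. An optimal schedule cannot be very bursty, since one late query could replace the burst.

**Lemma 4.** *Given a request to source $i$ and the history up to it, the expected number of further requests to $i$ in the next $G$ slots is at most two.*

**Theorem 1.** *For all sources and weights as in Section 4, Algorithm 1 is a link policy whose MBF is at least $F_{\rm avg}-\kappa\sqrt w$, where $\kappa$ is an absolute constant.*

These three results are proved in Appendices B, C and D.

**Remark 1.** The benchmark $F_{\rm avg}$ includes every state-dependent Poisson policy within the budget, as well as policies that coordinate the sources. If each answer arrives only at the end of its slot, the schedule is unchanged and the MBF falls by at most a further $w$.

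**Theorem 2.** *For every sufficiently large even $C$, there are $C$ identically distributed sources with equal weights and a $\{0,1\}$-valued FWC metric such that*

$$F_{\rm avg}-F_{\rm link}\ge 0.09/\sqrt C.$$

The proof is given in Appendix E.

## 6 Near-Optimum Monitoring with Arbitrary Weights

Theorem 1 says little if some sources have large weights. These sources compete for individual slots, and the capacity they leave to the others can fluctuate on every time scale. We now compare directly with $F_{\rm link}$.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $d(\varepsilon)$ with the following property. For all sources and weights as in Section 4, a link policy with MBF at least $F_{\rm link}-\varepsilon$ is obtained by solving at most $(CS)^{d(\varepsilon)}$ linear programs, each with at most $(CS)^{d(\varepsilon)}$ variables and constraints.*

We treat $\pi_i$, $P_i(t)$ and $\Gamma_i(x,t)$ at integer times as given coefficients. Under FWE, always estimating the most probable state shows that $F_{\rm link}\ge1/S$. This gives the following consequence.

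**Corollary 1.** *Under FWE and for any fixed $S$, the construction achieves $(1-\varepsilon)F_{\rm link}$ with programs whose number and size are polynomial in $C$.*

We prove Theorem 3 with error $31\varepsilon$, where $\varepsilon=1/p$ for an integer $p\ge10$. Rescaling $\varepsilon$ then gives the statement.

### 6.1 Classes and Frames

Let $K=p^{8p}$, $h_1=1$ and $h_{r+1}=Kp^4h_r\,h_r!$. We discard three sets of sources, each of total weight at most $\varepsilon$.

1. Choose $r\le p$ so that the sources with $1/w_i\in(h_r,h_{r+1}]$ weigh at most $\varepsilon$, and discard them. Put $h=h_r$.
2. For $j\in\{0,\dots,p-1\}$, consider $T_\ell=K^\ell p^{8j+4}h\,h!$ and the bands $(p^{-2}T_\ell,\,p^6T_\ell)$, $\ell\ge0$. Different values of $j$ give disjoint bands. Fix $j$ so that the sources with $1/w_i$ in a band weigh at most $\varepsilon$, and discard them.
3. Discard the sources with $w_i<\varepsilon/C$.

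The remaining sources with $1/w_i\le h$ are *heavy*. There are at most $h$ of them, and $Z(t)$ denotes their joint state. Every other remaining source is *light*. It belongs to the unique class $\ell\ge1$ for which

$$w_iT_{\ell-1}\le\varepsilon^6,\qquad 1/T_\ell\le\varepsilon^2w_i. \tag{6}$$

Let $L$ be the largest nonempty class, or zero if there is none. Then $T_L\le\max\{T_0,KC\}$.

A *level-$\ell$ frame* is an interval $[nT_\ell,(n+1)T_\ell)$. For $\ell\ge1$, it consists of $K$ *blocks*, which are frames of level $\ell-1$. *Group $\ell$* consists of the heavy sources and classes $1,\dots,\ell$.

### 6.2 Nested Programs

We define a value $\Phi_\ell(z,b)$ for group $\ell$ in a level-$\ell$ frame that starts with $Z=z$ and has budget $b\in[0,1]$. Times are measured from the start of the frame.

A level-$0$ plan receives $z$ for free. It may request one heavy source at each time $1,\dots,T_0-1$, and its expected number of requests is at most $bT_0$. Let $\Phi_0(z,b)$ be the largest expected weighted fresh time of the heavy sources, divided by $T_0$. This is a finite-horizon constrained Markov decision problem, whose state lists the time and value of the last sample of each heavy source. It is a linear program in the state-action probabilities.

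For $\ell\ge1$, put $B=T_{\ell-1}$. The *node* at depth $k$ is $\nu_k=(Z(0),Z(B),\dots,Z(kB))$. A level-$\ell$ plan has two parts.

- It assigns a budget $b_\nu\in[0,1]$ to each node $\nu$ of depth $k<K$, to be passed to block $k$.
- It gives each source $i$ of class $\ell$ a randomized rule. The rule receives $X_i(0)\sim\pi_i$ for free. At each time $kB$ with $1\le k<K$, it decides whether to request, using $\nu_k$ and the time and value of its own last sample.

Let $a_\nu B$ be the expected number of class-$\ell$ requests at time $kB$, given $\nu_k=\nu$. Set $a_\nu=0$ at depths $0$ and $K$. We require

$$a_\nu\le1,\qquad b_\nu+\mathbb E[a_{\nu_{k+1}}\mid\nu_k=\nu]\le1,\qquad \frac1K\sum_{k=0}^{K-1}\mathbb E[a_{\nu_k}+b_{\nu_k}]\le b. \tag{7}$$

Subject to (7), $\Phi_\ell(z,b)$ is the maximum of

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,\Phi_{\ell-1}\big(Z(kB),b_{\nu_k}\big)+\frac1{T_\ell}\sum_{i\text{ in class }\ell}w_i\,\mathbb E[\text{fresh time of }i]. \tag{8}$$

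As variables, take the budgets and the probabilities of each source's last sample and decision, conditional on the node. Their flow equations, the constraints (7) and the second term of (8) are linear. By induction, $\Phi_\ell$ is concave and nondecreasing in $b$.

**Lemma 5.** *With $Z$ stationary, $F_{\rm link}\le\mathbb E\,\Phi_L(Z,1)+3\varepsilon+\varepsilon^6$.*

For the computation, use a grid on $[0,1]$ with spacing $\varepsilon/((L+1)T_L)$. Solve the level-$\ell$ program at the grid points, with $\hat\Phi_{\ell-1}$ in place of $\Phi_{\ell-1}$. Let $\hat\Phi_\ell$ be the linear interpolant of the resulting values. It is concave and piecewise linear, so the next program is again linear.

**Lemma 6.** *We have $\hat\Phi_L\ge\Phi_L-\varepsilon$.*

Lemmas 5 and 6 are proved in Appendix F.

### 6.3 The Policy

**Algorithm 2 (nested budgets).**

1. *Reference schedule.* Give each level-$L$ frame budget $1$. Each frame rounds its budget randomly to an adjacent grid point, preserving the mean. It then runs the stored plan for its initial value of $Z$ and passes the budgets $b_\nu$ to its blocks. Call the resulting requests *planned*. The free initial sample of a light source becomes an additional *refresh* request.
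2. *Thinning.* Each light source sits out each of its frames independently with probability $\varepsilon$. The heavy sources jointly do the same in each level-$0$ frame. Sources that sit out issue no requests in that frame.
3. *Synchronization.* Begin each level-$0$ frame with rounds in which every heavy source is queried once, in uniformly random order. Stop when the frame ends, or after a round that leaves no heavy source pending. Afterwards, serve the heavy requests on time.
4. *Light service.* Give every remaining slot to a pending light source of the smallest class, if there is one.

The first round reveals $Z$ at the start of the frame. The monitor therefore knows the current plans, and which light sources are pending, before any light service. It tests the stopping condition by simulating the heavy plan up to its first unanswered request.

**Lemma 7.** *The MBF of Algorithm 2 is at least $\mathbb E\,\hat\Phi_L(Z,1)-26\varepsilon-\varepsilon^4$.*

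The proof is given in Appendix G.

Lemmas 5–7 give a total error of at most $31\varepsilon$. There is one program for each level, each of at most $S^h$ values of $z$, and each grid point. A level-$0$ program has size $(ST_0)^{O(h)}$. Every other program has at most $KS^{hK}$ nodes, with $O(CSK)$ variables per node. Finally, $h$, $K$ and $T_0$ are bounded in terms of $\varepsilon$, while $T_L\le\max\{T_0,KC\}$ bounds the grid size. This proves Theorem 3.

## 7 Conclusion

For independent CTMCs with exact answers, a single slotted link realizes the full benefit of state-dependent querying under an average budget, up to $O(\sqrt{\max_iw_i})$. For arbitrary weights, nested conditional budgets approximate the optimal schedule to any fixed additive accuracy.

We have not optimized the constant in Theorem 1. Our $d(\varepsilon)$ has tower-type growth, so Theorem 3 is an approximability result and not a practical algorithm. We do not know whether the order in Theorem 2 is also attained under FWE.

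## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** At each query, the ordinary monitor fills in the unobserved values by sampling the Markov bridge between the previous answer and the new one. At the first query of a source, it samples the past from the stationary law conditioned on the answer. It gives these paths to the stronger policy.

By induction over slots, the policy's record has the same law in the two models. In both, given the record, the sources evolve independently from their last answers, and sources not yet queried are stationary. The induction step holds because the next query is a function of the record, and the bridge is the conditional law of the path given its endpoints.

Every estimator thus has the same expected freshness in both models. The MAP estimate from the last answer, or from $\pi_i$ before the first query, maximizes it. ∎

**Lemma 2.** Until its first query to $i$ after $s$, the policy uses only $\mathcal F_s$-measurable information. The time of that query and all earlier estimates are therefore $\mathcal F_s$-measurable. Given $\mathcal F_s$, the law of $X_i(t)$ is row $X_i(s)$ of $P_i(t-s)$. Now apply (2). ∎

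## Appendix B: Proof of Lemma 3

First-order optimality in (5) shows that $y^*$ maximizes $V-\lambda\omega$. Comparison with always waiting $H$ slots gives $\lambda(\omega(y^*)-C/H)\le1$. Adding $\lambda\eta=\delta\le1$ and using $C/H\le1/4$ gives $\lambda\le4$. Since $\lambda\ge\delta\ge w\ge1/C$, we obtain $1\le G\le4C\le H$.

Fix an average-budget policy. Mark the integer $n$ for source $i$ if $H$ divides $n$, or if $i$ is queried in $(n-1,n]$. Consecutive marks are at most $H$ apart, and the total rate of marks is at most $1+C/H$.

Consider the event that $n$ is marked, $X_i(n)=x$, and the next mark is $n+\tau$. By Lemma 2 it lies in $\mathcal F_n$. Given this event, $X_i(n+\tau)$ has law $P_{i,x\cdot}(\tau)$. There is no query to $i$ in $(n,n+\tau-1]$, so the expected fresh time between the two marks is at most $\Gamma_i(x,\tau)+1$.

Average the probabilities of these events over $n<T$, and pass to a convergent subsequence that attains (1). The limit $y$ satisfies (4), and $\omega(y)\le1+C/H$. The MBF is therefore at most

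$$V(y)+w\,\omega(y)\le V(y^*)+\lambda(\eta+C/H)+2w\le V(y^*)+\delta+3w.\qquad∎$$

## Appendix C: Proof of Lemma 4

Omit the subscript on $P$ and $\Gamma$. By Lemma 3 and linear programming duality for source $i$, there are a number $\rho$ and a vector $v$ such that

$$v(x)\ge q(x,\tau):=w_i\Gamma(x,\tau)-\lambda-\rho\tau+P(\tau)v(x),$$

with equality whenever $y_i^*(x,\tau)>0$. For $0\le r<\tau$, inequality (3) and dual feasibility give

$$q(x,\tau)\le w_i\Gamma(x,r)-\rho r+\sum_zP_{xz}(r)\,q(z,\tau-r)\le(w_i-\rho)r+P(r)v(x). \tag{9}$$

Let $n(x,r)$ be the expected number of requests in $(0,r]$ after a request at time $0$ observes $x$. We claim that

$$\lambda\,n(x,r)\le(w_i-\rho)r+P(r)v(x)-v(x). \tag{10}$$

Use induction on $r$, and condition on the first wait $\tau$, for which $v(x)=q(x,\tau)$. If $\tau>r$, the count is zero and (9) applies. If $\tau\le r$, then by the induction hypothesis $\lambda$ times the expected count is at most

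$$\lambda+(w_i-\rho)(r-\tau)+P(r)v(x)-P(\tau)v(x).$$

The equality $v(x)=q(x,\tau)$ implies $\lambda-P(\tau)v(x)\le(w_i-\rho)\tau-v(x)$. This proves (10).

Finally, $v(x)\ge q(x,G)$ gives $-\rho G+P(G)v(x)-v(x)\le\lambda$. Hence $\lambda\,n(x,G)\le w_iG+\lambda\le2\lambda$. ∎

## Appendix D: Proof of Theorem 1

Fix $i$, and put $s=s_i=1-\sum_{j<i}\omega_j$. Call a slot *busy* if it is used by a source $j<i$. Let $D_n$ be the number of consecutive busy slots ending at $n$. It is independent of the reference schedule of $i$.

*Step 1: reduction to busy runs.* Let $n\ge G$. If $D_n<G$ and $i$ remains pending in slot $n$, then $i$ made a request in $(n-D_n,n]$. Given $D_n$, this has probability at most $\omega_iD_n$. Lemma 4 implies $\omega_iG\le3$. Therefore

$$\Pr(i\text{ remains pending in slot }n)\le\frac3G\,\mathbb E\min\{D_n,G\}=\frac3G\sum_{m=1}^G\Pr(D_n\ge m). \tag{11}$$

*Step 2: fluctuations of the requests.* Let $N_j(I)$ count the requests of source $j$ in an interval $I$ of $r\le G$ slots. We ignore time $0$, which does not affect long-run averages. Repeated use of Lemma 4 gives

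$$\mathbb E\binom{N_j(I)}k\le2^{k-1}\omega_jr.$$

Thus the first four moments of $N_j(I)$ are at most $\kappa\omega_jr$. By independence, the centered sum $U(I)=\sum_{j<i}(N_j(I)-\omega_jr)$ satisfies $\mathbb E\,U(I)^4\le\kappa r^2$.

Fix $m\le G$. Let $M$ be the maximum of $|U(I)|$ over the subintervals of a window of $m$ slots. Each subinterval is a difference of two prefixes, and each prefix is a union of at most one dyadic interval of each length. Hence

$$\|M\|_4\le2\sum_{k:\,2^k\le m}\big(m2^{-k}\cdot\kappa4^k\big)^{1/4}\le\kappa\sqrt m. \tag{12}$$

*Step 3: long busy runs are rare.* Partition time into windows of $m$ slots. Consider a maximal busy run of length $r\ge m$, possibly cut off by the horizon. No source $j<i$ was pending in the preceding slot, so the run contains at least $r$ requests. Its value of $U$ is therefore at least $sr$.

The run meets at most $3r/m$ windows, and their values of $M$ sum to at least $sr$. Their values of $(M-sm/6)^+$ thus sum to at least $sr/2$. Each window meets at most two such runs. By (12), the long-run expected fraction of slots in such runs is at most

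$$\frac{4\,\mathbb E(M-sm/6)^+}{sm}\le\frac{\kappa\,\mathbb EM^4}{(sm)^4}\le\frac{\kappa}{s^4m^2}.$$

No independence between windows was used.

*Step 4: summation.* We have $\sum_{m\ge1}\min\{1,\kappa s^{-4}m^{-2}\}\le\kappa s^{-2}$. By (11), source $i$ remains pending for a fraction at most $\kappa/(Gs_i^2)$ of the time.

The ratios $w_i/\omega_i$ are nonincreasing, while $s_i^{-2}$ is increasing. Chebyshev's sum inequality with weights $\omega_i$ gives

$$\sum_i\frac{w_i}{s_i^2}\le\frac1{1-\eta}\sum_i\frac{\omega_i}{s_i^2}\le\frac1{1-\eta}\sum_i\Big(\frac1{s_{i+1}}-\frac1{s_i}\Big)=\frac1\eta.$$

Since $G\ge\lambda/(2w)$, the total loss is at most $\kappa w/(\lambda\eta)=\kappa\sqrt w$. The reference schedules earn $V(y^*)$, and Lemma 3 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Put $D=C/2$. The state of each source has three components.

- A *mode* switches between active and inactive at rate $\alpha$ in each direction.
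- A *clock* moves around a cycle of $m$ phases at rate $m/D$.
- A *label* is redrawn uniformly from $\{1,2\}$ whenever the clock completes a cycle.

This chain is irreducible. A state displays its label if it is active, and $0$ otherwise. An estimate is fresh if it displays the same value as the true state. We take $m$ large, and then $\alpha$ small.

*Average budget.* Consider the rule that observes the phase, waits the mean remaining cycle time plus $Dm^{-1/4}$, and queries again. The remaining cycle time has standard deviation at most $D/\sqrt m$. With probability $1-o(1)$, uniformly in the phase, the next query therefore falls just after the next redraw. The rule has rate $1/D+o(1)$ and knows the label for a fraction $1-o(1)$ of the time.

Query all sources every $\alpha^{-1/2}$ time units. In between, apply the rule only to those found active. The total rate and the MBF both tend to one. Any excess rate is removed by abstaining from all queries with probability $o(1)$. Thus $F_{\rm avg}\to1$.

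*Link.* At any time, the number $A$ of active sources is binomial with parameters $C$ and $1/2$. The expected number of labels older than $D+1$ tends to zero as $m\to\infty$, uniformly in $\alpha$. At most $D+2$ sources were queried in the last $D+1$ time units. An active source that has not been queried since its last redraw is stale with conditional probability at least $1/2$. Therefore

$$1-F_{\rm link}\ge\frac{\mathbb E(A-C/2)^+-2-o(1)}{2C}.$$

As $C\to\infty$, we have $\mathbb E(A-C/2)^+\sim\sqrt{C/(8\pi)}$. Since $1/(2\sqrt{8\pi})>0.099$, the result follows. ∎

## Appendix F: Proofs of Lemmas 5 and 6

**Lemma 5.** Fix a link policy and a level-$\ell$ frame, and measure time from the start of the frame. Let $N$ count the queries to group $\ell$ in $(0,T_\ell)$. Let $R$ be the weighted fresh time of that group in the frame.

Let $\mathcal E$ be any event of positive probability that is determined by the path of $Z$ up to time $0$, and on which $Z(0)=z$. We prove by induction on $\ell$ that

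$$\mathbb E[R\mid\mathcal E]\le T_\ell\,\Phi_\ell\Big(z,\frac{\mathbb E[N\mid\mathcal E]}{T_\ell}\Big)+\varepsilon^6\,\mathbb E[N\mid\mathcal E]. \tag{13}$$

Let $\ell=0$. Given $\mathcal E$, the future of $Z$ is independent of its past, of the other sources, and of the policy's randomness. The policy therefore acts on the heavy sources as a randomized level-$0$ plan, which gives (13).

Let $\ell\ge1$. For a node $\nu$ of depth $k$, write $\mathcal E_\nu=\mathcal E\cap\{\nu_k=\nu\}$. Let $b_\nu B$ be the expected number of queries to group $\ell-1$ in $(kB,(k+1)B)$, given $\mathcal E_\nu$. The induction hypothesis applies to block $k$ and the event $\mathcal E_\nu$.

For a source $i$ of class $\ell$ and $1\le k<K$, declare a request at $kB$ if $i$ is queried in $((k-1)B,kB]$. Let $\sigma_k$ be the time and value of its last declared sample up to $kB$, counting a free sample at time $0$. We use two facts.

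- Given $\mathcal E_\nu$ at depth $k$, the value $Z((k+1)B)$ is independent of $\sigma_k$. This follows from the Markov property of $Z$ and the independence of the sources.
- Suppose an event specifies $\sigma_k=(jB,x)$, the decision at $(k+1)B$, and $\mathcal E_{\nu'}$ for a node $\nu'$ of depth $k+1$. By Lemma 2, it belongs to $\mathcal F_{jB}$. Given this event, a new sample has law $P_{i,x\cdot}((k+1-j)B)$.

Also, $X_i(0)$ has law $\pi_i$ given $\mathcal E$. The conditional probabilities of samples and decisions thus satisfy the flow equations of a level-$\ell$ plan. The first two constraints in (7) hold because each interval $(kB,(k+1)B]$ contains at most $B$ queries. The third holds with $b=\mathbb E[N\mid\mathcal E]/T_\ell$.

By Lemma 2, the expected fresh time of $i$ exceeds that in the plan by at most $B$ times the expected number of its queries in $(0,T_\ell)$. Since $w_iB\le\varepsilon^6$, this proves (13).

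Apply (13) to each level-$L$ frame with $\mathcal E=\{Z(0)=z\}$, and use $N\le T_L$. The discarded sources contribute at most $3\varepsilon$. ∎

**Lemma 6.** We first show that $\Phi_\ell(z,b)\le\Phi_\ell(z,0)+T_\ell b$. At level $0$, the probability of making any request is at most $T_0b$. At level $\ell$, requests increase the second term of (8) by at most

$$\sum_{i\text{ in class }\ell}w_i\Pr(i\text{ requests})\le B\sum_k\mathbb E\,a_{\nu_k}.$$

Induction and the last constraint in (7) give the claim.

Being concave and nondecreasing, $\Phi_\ell(z,\cdot)$ is therefore $T_\ell$-Lipschitz. Each interpolation loses at most $\varepsilon/(L+1)$. A uniform error in $\Phi_{\ell-1}$ changes (8) by at most the same amount, so the $L+1$ errors sum to at most $\varepsilon$. ∎

## Appendix G: Proof of Lemma 7

Before thinning, the reference schedule earns $\mathbb E\,\hat\Phi_L(Z,1)$ per unit time and has planned request rate at most one. Thinning loses at most $\varepsilon$.

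*Step 1: synchronization.* Condition on the heavy reference requests, which are independent of the random orders. At the end of a round, rank the heavy sources from the most recent reference sample to the least recent. Requests occur at distinct integer times, and the free samples occur at the start of the frame. The $j$th most recent sample is therefore no later than the $j$th last slot of the round.

Hence at least one order leaves no heavy source pending, and each round succeeds with probability at least $1/h!$. Synchronization takes at most $h\,h!\le\varepsilon^4T_0$ slots per frame in expectation. The heavy sources lose at most $\varepsilon^4$.

Count each synchronization slot as a request. Call these requests and the refresh requests *overhead*. By (6), the overhead rate is at most $\varepsilon^4+\varepsilon^2\le2\varepsilon^2$.

*Step 2: a second moment that does not grow with the level.* Let $\mathcal G$ be generated by the path of $Z$, the budget roundings, and the randomness of the heavy plans and their thinning. Given $\mathcal G$, the reference schedules of the light sources are independent.

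For a level-$\ell$ frame $J$, let $T_\ell\,\Xi_J$ be the expected number, given $\mathcal G$, of planned requests of group $\ell$ in $J$ before thinning. Conditionally on the history at the start of $J$, where it receives budget $b$, we claim that

$$\mathbb E\,\Xi_J\le b,\qquad \mathbb E\,\Xi_J^2\le3b. \tag{14}$$

Both bounds are linear in $b$, so we may also condition on the rounding. The first follows from the budget constraints. At level $0$, the second follows from $\Xi_J\le1$. At higher levels, $\Xi_J=K^{-1}\sum_k(a_{\nu_k}+\Xi_{J_k})$, where $J_k$ is block $k$. Convexity, induction and $a_\nu,b_\nu\le1$ give

$$\mathbb E\,\Xi_J^2\le\frac1K\sum_k\mathbb E\big[a_{\nu_k}^2+2a_{\nu_k}b_{\nu_k}+3b_{\nu_k}\big]\le\frac3K\sum_k\mathbb E[a_{\nu_k}+b_{\nu_k}]\le3b.$$

*Step 3: load in a window.* Fix $\ell\ge1$, and put $B=T_{\ell-1}$ and $\Lambda=p^4B$. Note that $\Lambda$ divides $T_\ell$. Let $A$ count the planned requests of group $\ell$, after thinning, in a window $(j\Lambda,(j+1)\Lambda]$. Write

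$$\mathbb E[A\mid\mathcal G]=B\sum_kY_k,$$

with one term for each of the $p^4$ intervals $(kB,(k+1)B]$ in the window.

Let $\mathcal G_k$ be the part of $\mathcal G$ generated when block $k$ receives its budget. Then $Y_k$ is $\mathcal G_{k+1}$-measurable. Thinning and the second constraint in (7) give $\mathbb E[Y_k\mid\mathcal G_k]\le1-\varepsilon$. Since $Y_k\le\Xi_{J_k}+1$, inequality (14) gives $\mathbb EY_k^2\le8$. By the orthogonality of martingale differences,

$$\Big\|B\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal G_k]\big)\Big\|_2\le\sqrt8\,\varepsilon^2\Lambda.$$

Each light source makes at most $\Lambda/T_0$ requests in the window. Conditional independence therefore gives

$$\mathbb E\operatorname{Var}(A\mid\mathcal G)\le(\Lambda/T_0)\,\mathbb EA\le\varepsilon^4\Lambda^2.$$

Combining these bounds yields

$$\mathbb E\big(A-(1-\varepsilon)\Lambda\big)^+\le4\varepsilon^2\Lambda. \tag{15}$$

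*Step 4: delays.* Consider a maximal run of slots used by group $\ell$, possibly cut off by the horizon. Call it *long* if its length $r$ exceeds $4\Lambda/\varepsilon$. By the priority rule, at least $r$ requests of the group are issued during the run.

The windows that meet a long run have total length at most $(1+\varepsilon/2)r$. Their excesses $(A-(1-\varepsilon)\Lambda)^+$, together with the overhead issued in the run, therefore sum to at least $\varepsilon r/2$. Each window meets at most two long runs. By (15), the long-run expected fraction of slots in long runs is at most

$$\frac2\varepsilon\big(8\varepsilon^2+2\varepsilon^2\big)=20\varepsilon.$$

During these slots, class $\ell$ loses at most its own total weight. Summed over all classes, this loss is at most $20\varepsilon$.

If a source $i$ of class $\ell$ remains pending in some slot, then every slot since its request was used by group $\ell$. Outside long runs, each request therefore loses at most $4w_i\Lambda/\varepsilon\le4\varepsilon$, by (6). Light requests have total rate at most $1+\varepsilon^2$, so these delays lose at most $5\varepsilon$.

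The total loss is at most $\varepsilon+\varepsilon^4+20\varepsilon+5\varepsilon$. ∎
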